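# The EM algorithm for integral equations with kernels bounded above and away from zero: a short proof of L¹ convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Resmerita, Engl and Iusem stated that the continuous EM algorithm converges weakly along subsequences, both for exact data and, with a discrepancy type stopping rule, for noisy data. We keep their assumptions: the normalized kernel and the noisy data lie between positive constants, and some nonnegative solution has finite Kullback-Leibler divergence from the initial guess. By a short elementary argument we show that the iterates converge to a solution in the norm of $L^1$, without passing to subsequences. This proves their main theorem except for its claim of weak convergence in $L^p$, $1<p<\infty$, and weak* convergence in $L^\infty$. That claim holds exactly when the iterates are bounded in the space concerned. We show that it is false in general, even for a constant initial guess and a unique bounded solution.

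## 1 Introduction

The Expectation-Maximization (EM) method [3] leads, for Poisson models, to an explicit multiplicative iteration whose convergence in finite dimensions is classical [12]. Its continuous form goes back to Kondor [8]. For the equation

$$Ax=y,\qquad (Ax)(s)=\int_\Omega a(s,t)x(t)\,dt,\quad s\in\Sigma, \tag{1}$$

it reads

$$x_{k+1}(t)=x_k(t)\int_\Sigma \frac{a(s,t)y(s)}{(Ax_k)(s)}\,ds. \tag{2}$$

Let $d$ denote the Kullback-Leibler divergence and let $z$ be a nonnegative solution. It has long been known that neither the residual $d(y,Ax_k)$ nor the error $d(z,x_k)$ increases [9], [4].

Resmerita, Engl and Iusem [10] studied (2) as a regularization method. Their main result is Theorem 6.4, with Theorem 4.4 as its counterpart for exact data. These theorems make three assertions.

- **(a)** The discrepancy rule stops after $O(\delta^{-1})$ steps, where $\delta$ is the noise level. The images of the iterates tend to $y$ in $L^p$, $1\le p<\infty$.
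- **(b)** If $x_0$ and $z$ are bounded, a subsequence of the iterates converges to a solution weakly in $L^1$. The whole sequence does so when the solution is unique.
- **(c)** The convergence in (b) also holds weakly in $L^p$, $1<p<\infty$, and weakly* in $L^\infty$.

We prove (a) and (b) in a stronger form. The whole sequence converges in the norm of $L^1$, whether or not the solution is unique, and neither $x_0$ nor $z$ has to be bounded. Strong convergence was left as an open problem in [10].

We do not prove (c) as stated, because it is false. In [10], both (b) and (c) are deduced from a uniform $L^\infty$ bound on the iterates. The argument for that bound, after inequality (25) there, estimates $\|x_n-z\|_p/\|x_n\|_\infty$ from above, whereas an estimate from below is needed.

We claim no priority for noticing this gap. There is a corrigendum [11], whose text we have not been able to consult. Haltmeier, Leitão and Resmerita [5, Theorems 3.3 and 4.4] obtain weakly convergent subsequences by assuming that the iterates are bounded in some $L^p$, $1<p<\infty$. The survey [2, Theorem 4.5] retains only (a). Chae, Martin and Walker [1, Section 3] assert strong convergence for exact data and a unique solution, but give no argument that the decreasing sequence $d(z,x_k)$ has limit zero. We know of no earlier proof of (b) without extra assumptions, and of no earlier counterexample to (c).

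Our proof rests on the estimate

$$d(x_n,x_k)\le C\sum_{j=k}^{n-1}d(y,Ax_j),\qquad k<n,$$

which follows from $\ln\xi\le\xi-1$ and the Cauchy-Schwarz inequality. The residuals are summable, so the iterates form a Cauchy sequence. No $L^p$ bound or weak compactness is needed. We also dispense with the two-variable Jensen inequality, the comparison inequalities for the exact and perturbed iteration maps, and the interpolation lemma of [10].

Two ideas come from the analysis of the Landweber method by Hanke, Neubauer and Scherzer [6]: comparing iterates with one of smaller residual, and the passage from exact to noisy data. See [7] for a version with Bregman distances. Our contribution is to show that this scheme applies to the EM step.

Section 2 fixes the setting, and Section 3 proves the two known monotonicity properties. Sections 4 and 5 treat exact and noisy data, which completes the proof of (a) and (b). Section 6 deals with (c).

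## 2 Notation and assumptions

Let $\Omega,\Sigma\subset\mathbb R^N$ be compact and let $a$ be measurable. A *density* is a nonnegative function with integral one. For densities $u,v$ on the same set, put

$$d(u,v)=\int u\ln\frac uv=\int\Big[u\ln\frac uv-u+v\Big]\in[0,\infty].$$

The last integrand is nonnegative. We write $(A^*h)(t)=\int_\Sigma a(s,t)h(s)\,ds$.

The assumptions are those of [10].

- **(A1)** $\int_\Sigma a(s,t)\,ds=1$ for almost every $t$.
- **(A2)** $0<m\le a\le M$ almost everywhere.
- **(A3)** $y$ and $x_0$ are densities.
- **(A4)** Equation (1) has a solution $z\ge0$ with $d(z,x_0)<\infty$.

For noisy data only, we add the following.

- **(A5)** For each $\delta>0$, $y^\delta$ is a density with $\|y^\delta-y\|_1\le\delta$ and $0<m_1\le y^\delta\le M_1$, where $m_1,M_1$ do not depend on $\delta$.

By (A1), $A$ preserves integrals, so every nonnegative solution is a density. By (A2),

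$$m\le Au\le M\quad\text{for every density }u. \tag{3}$$

In particular, $m\le y\le M$. Under (A5), every density $u$ also satisfies

$$\Big|\ln\frac{y^\delta}{Au}\Big|\le\gamma:=\max\Big\{\ln\frac{M_1}{m},\ \ln\frac{M}{m_1}\Big\}. \tag{4}$$

The next lemma is a standard inequality of Pinsker type.

**Lemma 2.1** For densities $u,v$ one has $\|u-v\|_1^2\le4\,d(u,v)$. If $u,v\le M$, then also $\|u-v\|_2^2\le4M\,d(u,v)$.

**Proof:** We may assume $d(u,v)<\infty$. Since $\ln\xi\le\xi-1$,

$$d(u,v)=-2\int_{\{u>0\}}u\ln\sqrt{v/u}\ \ge\ 2-2\int\sqrt{uv}=\|\sqrt u-\sqrt v\|_2^2.$$

Now write $u-v=(\sqrt u-\sqrt v)(\sqrt u+\sqrt v)$. The second factor has $L^2$ norm at most $2$, and it is bounded by $2\sqrt M$ if $u,v\le M$. □

## 3 Monotonicity properties of the EM algorithm

For $\delta\ge0$, with $y^0=y$ and $x_0^\delta=x_0$, define

$$q_k^\delta=A^*\Big(\frac{y^\delta}{Ax_k^\delta}\Big),\qquad x_{k+1}^\delta=q_k^\delta\,x_k^\delta,\qquad f_k^\delta=d(y^\delta,Ax_k^\delta).$$

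When $\delta=0$ we omit the superscript and read $\gamma\delta$ as zero.

All iterates are densities, because $\int x_{k+1}^\delta=\int y^\delta=1$. By (A1), $q_k^\delta(t)$ is an average of $y^\delta/Ax_k^\delta$, so $\ln q_k^\delta$ is bounded. Hence, for every density $u$,

$$d(u,x_k^\delta)=d(u,x_{k+1}^\delta)+\int_\Omega u\ln q_k^\delta, \tag{5}$$

where the two divergences are both finite or both infinite.

The following inequalities are known [9], [10]. For exact data, the short proof of the second one appears in [1].

**Proposition 3.1** Assume (A1)-(A4), and also (A5) if $\delta>0$. Then $f_{k+1}^\delta\le f_k^\delta$. Moreover, every solution $u\ge0$ of (1) with $d(u,x_0)<\infty$ satisfies

$$d(u,x_k^\delta)-d(u,x_{k+1}^\delta)\ge f_k^\delta-\gamma\delta. \tag{6}$$

**Proof:** Jensen's inequality for the density $t\mapsto a(s,t)x_k^\delta(t)/(Ax_k^\delta)(s)$ gives

$$f_k^\delta-f_{k+1}^\delta=\int_\Sigma y^\delta\ln\frac{A(x_k^\delta q_k^\delta)}{Ax_k^\delta}\ge\int_\Sigma y^\delta\,\frac{A(x_k^\delta\ln q_k^\delta)}{Ax_k^\delta}=\int_\Omega x_{k+1}^\delta\ln q_k^\delta=d(x_{k+1}^\delta,x_k^\delta)\ge0.$$

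Jensen's inequality for the density $s\mapsto a(s,t)$, followed by (4) when $\delta>0$, gives

$$\int_\Omega u\ln q_k^\delta\ge\int_\Omega u\,A^*\Big(\ln\frac{y^\delta}{Ax_k^\delta}\Big)=\int_\Sigma y\ln\frac{y^\delta}{Ax_k^\delta}\ge f_k^\delta-\gamma\delta.$$

By (5), this is (6). □

## 4 Convergence for exact data

**Theorem 4.1** Assume (A1)-(A4). There is a density $x^\dagger$ with $Ax^\dagger=y$ and $d(x^\dagger,x_0)<\infty$ such that, as $k\to\infty$,

$$d(x^\dagger,x_k)\to0,\qquad\|x_k-x^\dagger\|_1\to0,\qquad\|Ax_k-y\|_p\to0\quad(1\le p\le\infty).$$

If the nonnegative solution of (1) is unique, then $x^\dagger=z$.

**Proof:** Summing (6) gives

$$\sum_{j\ge0}f_j\le d(z,x_0)<\infty. \tag{7}$$

Let $j<n$. Since $f_n\le f_j$, Lemma 2.1 shows that $Ax_j$ and $Ax_n$ both lie within $2\sqrt{Mf_j}$ of $y$ in $L^2$. Using in turn $\ln\xi\le\xi-1$, the identity $\int(y-Ax_j)=0$, and the Cauchy-Schwarz inequality with (3), we find

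$$\begin{aligned}\int_\Omega x_n\ln q_j&\le\int_\Omega x_n(q_j-1)=\int_\Sigma Ax_n\,\frac{y-Ax_j}{Ax_j}\\&=\int_\Sigma\frac{(Ax_n-Ax_j)(y-Ax_j)}{Ax_j}\le\frac{8M}{m}f_j.\end{aligned}$$

Summing over $k\le j<n$ yields

$$d(x_n,x_k)=\sum_{j=k}^{n-1}\int_\Omega x_n\ln q_j\le\frac{8M}{m}\sum_{j\ge k}f_j. \tag{8}$$

By (7) and Lemma 2.1, $\{x_k\}$ is a Cauchy sequence in $L^1$. Its limit $x^\dagger$ is a density, and it solves (1) because $\|Ax_k-y\|_1^2\le4f_k\to0$.

Let $n\to\infty$ in (8) along a subsequence that converges almost everywhere. By Fatou's lemma, the right-hand side of (8) also bounds $d(x^\dagger,x_k)$. This divergence is therefore finite for all $k\ge0$ and tends to zero. Finally, $\|Ax_k-y\|_\infty\le M\|x_k-x^\dagger\|_1$, and $\Sigma$ has finite measure. □

## 5 Noisy data and the stopping rule

Fix $\tau>1$. The stopping index proposed in [10] is

$$k_*=k_*(\delta)=\min\{k\ge0:\ f_k^\delta\le\tau\gamma\delta\}.$$

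**Theorem 5.1** Assume (A1)-(A5), and let $x^\dagger$ be the solution from Theorem 4.1.

i) The index $k_*$ is finite, and $k_*=O(\delta^{-1})$. If $k_*\ge1$, then

$$k_*\tau\gamma\delta\le k_*f_{k_*-1}^\delta\le d(z,x_0)+k_*\gamma\delta.$$

ii) As $\delta\to0^+$,

$$d(x^\dagger,x_{k_*}^\delta)\to0,\qquad\|x_{k_*}^\delta-x^\dagger\|_1\to0,\qquad\|Ax_{k_*}^\delta-y\|_p\to0\quad(1\le p\le\infty).$$

**Proof:** i) If $\gamma=0$, then $f_0^\delta=0$ by (4), so $k_*=0$. Let $\gamma>0$, and allow $k_*=\infty$ for the moment. For each integer $k$ with $1\le k\le k_*$, Proposition 3.1 gives

$$k\tau\gamma\delta\le kf_{k-1}^\delta\le\sum_{j<k}f_j^\delta\le d(z,x_0)+k\gamma\delta.$$

Hence $k_*\le d(z,x_0)/((\tau-1)\gamma\delta)$, and we may take $k=k_*$.

ii) For fixed $k$, we have $x_k^\delta\to x_k$ in $L^1$ and $q_k^\delta\to q_k$ in $L^\infty$ as $\delta\to0^+$. This follows by induction. Indeed, if $x_k^\delta\to x_k$ in $L^1$, then $y^\delta/Ax_k^\delta\to y/Ax_k$ in $L^1$ by (3). So $q_k^\delta\to q_k$ in $L^\infty$ by (A2), and $x_{k+1}^\delta\to x_{k+1}$ in $L^1$. Since $q_j\ge m/M$ for all $j$, identity (5) now shows that

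$$\lim_{\delta\to0^+}d(x^\dagger,x_k^\delta)=d(x^\dagger,x_k)\quad\text{for each fixed }k. \tag{9}$$

Every sequence of noise levels tending to zero has a subsequence along which $k_*$ either tends to infinity or is constant. It suffices to show that $d(x^\dagger,x_{k_*}^\delta)\to0$ in these two cases.

Suppose that $k_*\to\infty$. By (6) with $u=x^\dagger$, the error $d(x^\dagger,x_j^\delta)$ is nonincreasing for $0\le j\le k_*$. Thus (9) gives $\limsup d(x^\dagger,x_{k_*}^\delta)\le d(x^\dagger,x_k)$ for every $k$. The right-hand side tends to zero by Theorem 4.1.

Suppose that $k_*=l$ is constant. Passing to the limit in $\|y^\delta-Ax_l^\delta\|_1^2\le4\tau\gamma\delta$ gives $Ax_l=y$. The exact iteration is then stationary from step $l$ on, so $x_l=x^\dagger$, and (9) with $k=l$ gives the claim.

The other two limits follow from Lemma 2.1 and the bound $\|Au\|_\infty\le M\|u\|_1$. □

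## 6 Weak convergence in $L^p$ for $p>1$

We first state what is true of assertion (c).

**Corollary 6.1** Let $1<p\le\infty$. Let $u_i=x_{k_i}$ with $k_i\to\infty$, under (A1)-(A4), or let $u_i=x^{\delta_i}_{k_*(\delta_i)}$ with $\delta_i\to0^+$, under (A1)-(A5). Then $\{u_i\}$ converges weakly in $L^p$ (weakly* if $p=\infty$) if and only if it is bounded in $L^p$. In that case the limit is $x^\dagger$.

**Proof:** Necessity follows from the uniform boundedness principle. Conversely, let $\{u_i\}$ be bounded in $L^p$. Since $u_i\to x^\dagger$ in $L^1$, a subsequence converges almost everywhere, and so $x^\dagger\in L^p$. Also $\int(u_i-x^\dagger)\varphi\to0$ for all bounded $\varphi$, and these are dense in $L^{p'}$, where $1/p+1/p'=1$. □

The hypotheses of [10] do not imply this boundedness. In the example below, the algorithm fits a sequence of moments of $z$ by placing too much mass on very short intervals.

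**Theorem 6.2** Let $\Omega=[-1,1]$, $\Sigma=[0,1]$, $x_0\equiv\frac12$ and $z(t)=\frac12+\frac14\operatorname{sign}t$. There is a kernel satisfying (A1) and (A2), with $A:L^1(\Omega)\to L^1(\Sigma)$ compact and injective, such that the iterates for $y=Az$ satisfy

$$\lim_{k\to\infty}\|x_k\|_p=\infty\quad\text{for every }1<p\le\infty.$$

The data $y^\delta=y$ satisfy (A5), and for them $\|x_{k_*}^\delta\|_p\to\infty$ as $\delta\to0^+$. In neither case does any subsequence converge weakly in $L^p$, $1<p<\infty$, or weakly* in $L^\infty$.

**Proof:** *Step 1: the kernel.* For $n\ge1$ put

$$\varepsilon_n=2^{-n^2},\qquad I_n=\{t:2^{-n}<|t|\le2^{1-n}\},\qquad J_n=(2^{-n},2^{-n}+\varepsilon_n]\subset I_n.$$

Let $g=1$ on $J_n$ and $g(t)=4^{-n}\operatorname{sign}t$ on $I_n\setminus J_n$. For $t\in I_n$ define

$$a(s,t)=1+\frac{g(t)}{4n}\cos(2\pi ns)+\frac{\varepsilon_n}{4}\sum_{l\ge1}2^{-l}t^{l-1}\sin(2\pi ls).$$

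Then $\frac12\le a\le\frac32$, and (A1)-(A5) hold with $y^\delta=y=Az$.

Truncate the series at $l=L$ and replace $a$ by $1$ on the sets $I_n$ with $n>L$. This approximates $a$ uniformly by kernels of finite rank, so $A$ is compact. If $Au=0$, the sine coefficients of $Au$ show that all moments of $u\sum_n\varepsilon_n\mathbf 1_{I_n}$ vanish. Hence $u=0$ by the Weierstrass theorem.

From now on $k$ is large and $n$ is determined by $100^n\le k<100^{n+1}$. All implied constants are absolute.

*Step 2: the shape of $x_k$ on $I_n$.* Let $h_j=y/Ax_j$, which takes values in $[\frac13,3]$. For $t\in I_n$,

$$q_j(t)=\alpha_j\big(1+\beta_jg(t)+\theta_j(t)\big),\qquad\alpha_j=\int_0^1h_j,\qquad\beta_j=\frac1{4n\alpha_j}\int_0^1h_j(s)\cos(2\pi ns)\,ds,$$

where $|\beta_j|\le\frac14$ and $|\theta_j|\le\varepsilon_n/4$. Therefore

$$\ln q_j=\ln\alpha_j+\beta_jg+O(\beta_j^2g^2+\varepsilon_n)\quad\text{on }I_n.$$

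The cosine has mean zero, so $\beta_j^2=O(\|h_j-1\|_1^2)=O(f_j)$ by Lemma 2.1. Thus $\sum_j\beta_j^2=O(1)$ by (7). Moreover, $k\varepsilon_n=O(16^{-n})$, while $g^2\ge16^{-n}$ on $I_n$. Summing over $j<k$, we obtain real numbers $\lambda,w$, depending on $k$, such that

$$\ln x_k=\lambda+wg+O(g^2)\quad\text{on }I_n. \tag{10}$$

Put $v_\pm=\exp(\lambda\pm4^{-n}w)$. On the positive and negative parts of $I_n\setminus J_n$, respectively, (10) reads $x_k=v_\pm(1+O(16^{-n}))$. These parts have lengths $2^{-n}-\varepsilon_n$ and $2^{-n}$. Since $x_k$ is a density, $v_\pm=O(2^n)$.

*Step 3: the mass on $J_n$.* Let $\mu_k=\int_{J_n}x_k$. By Step 2 and the definition of $z$,

$$\int_{I_n}g\,x_k=\mu_k+8^{-n}\big(v_+-v_-+o(1)\big),\qquad\int_{I_n}g\,z=8^{-n}\big(\tfrac12+o(1)\big).$$

Monotonicity of the residuals and (7) give $f_k=O(1/k)$. Hence, by Lemma 2.1,

$$\int_{I_n}g\,(x_k-z)=8n\int_0^1(Ax_k-y)(s)\cos(2\pi ns)\,ds=O(n10^{-n})=o(8^{-n}).$$

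Consequently,

$$8^n\mu_k+v_+-v_-\to\tfrac12\quad\text{as }k\to\infty. \tag{11}$$

Suppose that $v_+-v_-\ge\frac14$. Then $v_+\ge\frac14$ and

$$2\cdot4^{-n}w=\ln\frac{v_+}{v_-}\ge\frac{v_+-v_-}{v_+}\ge\frac1{4v_+}.$$

As $v_+=O(2^n)$, this gives $w\ge c\,2^n$ with an absolute constant $c>0$. By (10), on $J_n$ we then have

$$\ln x_k=\ln v_++(1-4^{-n})w+O(1)\ge c\,2^{n-1}-O(1).$$

For large $n$ this forces $\mu_k\ge2^{-n^2}\exp(c\,2^{n-1}-O(1))>1$, which is impossible. So $v_+-v_-<\frac14$ for all large $k$, and (11) yields $\mu_k\ge8^{-n}/5$ for all large $k$.

*Step 4: conclusion.* By Hölder's inequality on $J_n$,

$$\|x_k\|_p\ge\mu_k\,\varepsilon_n^{-(1-1/p)}\ge\tfrac15\,2^{(1-1/p)n^2-3n}\to\infty.$$

Each $x_k$ is bounded, so the iteration never becomes stationary, and $f_k>0$ for all $k$. For $y^\delta=y$ we have $x_k^\delta=x_k$, and therefore $k_*(\delta)\to\infty$ as $\delta\to0^+$. Hence $\|x_{k_*}^\delta\|_p\to\infty$. The last assertion follows from Corollary 6.1. □

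## 7 Conclusions

Under (A1)-(A4), the EM iterates converge in $L^1$ to a solution of (1). Under (A1)-(A5), the iterates stopped by the discrepancy rule converge in $L^1$ to the same solution as the noise level tends to zero. Both facts follow from the known monotonicity properties and the single estimate (8). Theorem 6.2 shows that, under these assumptions, $L^1$ cannot be replaced by any $L^p$ with $p>1$, even for weak convergence of subsequences.

Our proof of (8) uses the bounds (3). It gives no rate of convergence for the iterates, and we have not treated kernels that vanish on sets of positive measure.
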